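\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Localizing a Block of Activation from Compressive Measurements:\\
Minimax Rates for Every Number of Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact localization of a contiguous $k_1\times k_2$ block of activation in an $n_1\times n_2$ matrix, from noisy linear measurements collected in $R$ adaptive rounds. We determine the minimax signal strength up to absolute constants, uniformly in the dimensions, the error probability and $R$. With unrestricted adaptivity, this closes the logarithmic gap in the theorem of Balakrishnan, Kolar, Rinaldo and Singh, and the optimal rate is reached in a doubly logarithmic number of rounds. With one round, the optimal design localizes signals that are weaker by a factor $\sqrt{\min(k_1,k_2)}$ than their Gaussian design allows. Between these extremes, searching for the block and resolving its edges compete for rounds, and the rate passes through polynomial regimes and then a staircase of iterated logarithms. On this staircase, and for fully adaptive sensing when the search dominates, we also find the exact limit of the minimax risk.
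\end{abstract}

\section{Introduction}

A compressive measurement pools many entries of a signal, so it can reveal an activation that is too faint to be seen entry by entry. The size of the gain depends on the structure of the activation and on whether later measurements may use earlier outcomes. For an unstructured sparse vector, feedback saves at most a logarithmic factor in signal strength \citep{acd}. \citet{bkrs} showed that it saves much more when the activation is a contiguous $k_1\times k_2$ block in an $n_1\times n_2$ matrix. With $m$ adaptive measurements of unit norm, they proved that localization requires a signal-to-noise ratio (SNR) of order
\begin{equation}\label{eq:old}
\frac1{\sqrt m}\max\Big(\frac{\sqrt{n_1n_2}}{k_1k_2},\ \frac1{\sqrt{\min(k_1,k_2)}}\Big).
\end{equation}
Their procedure attains this rate up to a factor that grows with $\max(k_1,k_2)$.

Three questions remain. The first is the true adaptive rate, including its dependence on the error probability. The second is the true passive rate, since their passive bounds concern only i.i.d.\ Gaussian sensing matrices. The third contains the other two. Their procedure waits for feedback on the order of $\log(n_1n_2)$ times, whereas an experiment can often be run in only a few batches. What SNR is needed with a given number of batches?

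\medskip
{\bf Summary of our contributions.} We give matching lower and upper bounds for every number of rounds $R$ (Theorems~\ref{thm:lb} and~\ref{thm:ub}). The constants depend on no parameter, not even on $R$ or the error probability $\alpha$. The optimal procedure is deterministic, does not know the SNR, and needs only $m\ge\log(n_1n_2)$. Tables~\ref{tab:old} and~\ref{tab:new} compare the bounds for square blocks. The main consequences are the following.
\begin{itemize}
\item The adaptive minimax rate is \eqref{eq:old} multiplied by $\sqrt{\log(1/\alpha)}$, with no further logarithm. It is attained in $O(\log\log(n_1n_2))$ rounds.
\item The passive minimax rate lies below the limit of the Gaussian design by a factor of order at least $\sqrt{\min(k_1,k_2)}$.
\item For intermediate $R$, the rate is not the sum of the separate costs of finding the block and of finding its edges. The edges can be resolved cheaply only after the search has ended, so the search must end early.
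\end{itemize}
Theorems~\ref{thm:sharplb} and~\ref{thm:sharpub} go beyond rates and identify the limiting minimax risk in two families of regimes.

\begin{table}[t]
\centering
\caption{Orders of $m\mu^2/\sigma^2$ obtained by \citet{bkrs} for a $k\times k$ block in an $n\times n$ matrix, at a fixed error probability. The SNR per entry is $\mu/\sigma$.}
\label{tab:old}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
 & Necessary & Sufficient\\ \hline
Passive, Gaussian design & $\frac{n^2}{k}+\frac{n^2\log n}{k^2}$ & $\frac{n^2\log k}{k}+\frac{n^2\log n}{k^2}$\\
Active & $\frac{n^2}{k^4}+\frac1k$ & $\frac{n^2}{k^4}+\frac{\log k\,\log\log k}{k}$\\ \hline
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Orders of $m\mu^2/\sigma^2$ obtained here for error probability $\alpha=e^{-L}$. The quantity $\Lambda_R$ is defined in \eqref{eq:Lambda}.}
\label{tab:new}
\renewcommand{\arraystretch}{1.6}
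\begin{tabular}{c|c|l}
 & Necessary and sufficient & \\ \hline
Passive, best design & $\frac{n^2}{k^2}L+\frac{n^2}{k^4}\log\frac nk$ & Corollary~\ref{cor:few}\\
Two rounds & $\big(\frac{n^2}{k^4}\big)^{1/3}L+\frac{n^2}{k^4}\big(L+\log k+\log\log\frac{n^2}{k^2}\big)$ & Corollary~\ref{cor:few}\\
$R$ rounds & $\frac{n^2}{k^4}\Lambda_R$ & Theorems~\ref{thm:lb}, \ref{thm:ub}\\
Active & $\big(\frac{n^2}{k^4}+\frac1k\big)L$ & Corollary~\ref{cor:active}\\ \hline
\end{tabular}
\end{table}

\medskip
{\bf Related work.} The model, the division of the task into approximate and exact localization, and the use of four shifted grids are due to \citet{bkrs}, whose bounds we quote from the arXiv version. Our search step is a $q$-ary form of the compressive binary search of \citet{da}, with the geometric allocation of measurements of \citet{mn}. \citet{kss} extended adaptive compressive localization to clusters in graphs. \citet{ct} treated intervals, stars and non-contiguous submatrices under the expected Hamming loss. Neither of these two papers limits the number of rounds. For the fully adaptive limit in Section~\ref{sec:sharp} we borrow the sequential likelihood ratio tests of \citet{ct} and a change of measure as in \citet{castro}; the corresponding constant for unstructured vectors appears in those works.

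Limited adaptivity has been studied in other observation models. \citet{aaak} showed that finding the most biased coin in $R$ rounds costs an $R$-fold iterated logarithm. Exponents of the form $2^{-R}$ occur in batched bandits \citep{prcs,ghrz}, and \citet{lbm} zoom in on a change point in stages using point samples. Reading a position from the ratio of two linear measurements, and iterating to shrink the uncertainty doubly exponentially, is an idea of \citet{ipw}. In our problem the iterated logarithm and the doubly exponential refinement occur together and interact, and the main work lies in a lower bound that captures this for arbitrary sensing matrices. We are not aware of earlier bounds for block localization with a prescribed number $R\ge2$ of rounds.

Section~\ref{sec:prelim} sets up the problem and defines the rate. Section~\ref{sec:main} states the main bounds, Section~\ref{sec:cases} evaluates them, and Section~\ref{sec:sharp} gives the exact limits. All proofs are in the Appendix.

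\medskip
{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $\langle A,X\rangle=\sum_{u,v}A_{uv}X_{uv}$. The indicator matrix of a set $B$ is $\one_B$, and $X|_B$ is the restriction of $X$ to $B$. Logarithms are natural unless a base is shown. The $r$-fold iterates of $\exp$ and $\log$ are $\exp^{(r)}$ and $\log^{(r)}$, and $\log^*N=\min\{r\ge1:\exp^{(r)}(1)\ge N\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Preliminaries}\label{sec:prelim}

The signal is $A=\mu\one_{B^*}\in\mathbb R^{n_1\times n_2}$, where $\mu>0$ and
\[
B^*=\{a_1+1,\dots,a_1+k_1\}\times\{a_2+1,\dots,a_2+k_2\}.
\]
The size of $B^*$ is known and its position is not. We make at most $m$ measurements
\[
y_i=\langle A,X_i\rangle+\xi_i,\qquad \|X_i\|_F\le1,
\]
with independent $\xi_i\sim\Ncal(0,\sigma^2)$.

\medskip
{\bf Rounds and risk.} At the start of each round, a procedure chooses how many measurements to make in that round, and their sensing matrices. The choice may depend on earlier rounds and on internal randomness. After $R$ rounds it outputs a block $\hat B$. Its risk is $\max_{B^*}\PP_{B^*}[\hat B\ne B^*]$, and $\Rcal_R$ is the infimum of the risk over $R$-round procedures, which may know $\mu$ and $\sigma$. Passive sensing is the case $R=1$. Active sensing is the case $R\ge m$, which we also write as $R=\infty$.

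\medskip
{\bf The rate.} For a target risk $\alpha\in(0,1/4]$, let
\[
N=\frac{n_1n_2}{k_1k_2},\qquad K=\max(k_1,k_2),\qquad L=\log\frac1\alpha,\qquad
\lambda=\frac{m\mu^2k_1^2k_2^2}{\sigma^2n_1n_2}.
\]
In this normalization, detecting the block requires $\lambda$ of order one. For $t\ge L$, set $g_0=h_0=1$ and, for $r\ge1$,
\begin{equation}\label{eq:gh}
g_r(t)=\min\{N,\exp^{(r)}(t)\},\qquad h_r(t)=\sqrt{\frac tL\,g_{r-1}(t)\,h_{r-1}(t)}.
\end{equation}
Informally, when $\lambda\approx t$, after $r$ rounds the block can be confined to a fraction $1/g_r$ of the matrix, and its edges can be placed to within a fraction $1/h_r$ of its side. Define
\begin{equation}\label{eq:Lambda}
\Lambda_R=\min\{t\ge L:\ g_R(t)=N\ \text{ and }\ h_R(t)\ge K\},\qquad
\Lambda_\infty=L\max(1,K/N).
\end{equation}
Both conditions are monotone in $t$, and unrolling \eqref{eq:gh} gives
\begin{equation}\label{eq:prod}
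h_R(t)=\prod_{r=0}^{R-1}\big(t\,g_r(t)/L\big)^{2^{r-R}}.
\end{equation}

\begin{lemma}\label{lem:rate}
For $t\ge L$, the sequence $h_r(t)$ is nondecreasing in $r$. For every $R$ we have $\Lambda_R\ge\Lambda_\infty$. Moreover $\Lambda_{R_0}\le2\Lambda_\infty$, where $R_0=\log^*N+\lceil\log_2\log_2(2K)\rceil$.
\end{lemma}

\section{Localization from $R$ rounds of measurements}\label{sec:main}

We now show that the critical value of $\lambda$ is of order $\Lambda_R$. Equivalently, the minimax SNR is
\[
\frac\mu\sigma\asymp\frac1{k_1k_2}\sqrt{\frac{n_1n_2\,\Lambda_R}{m}}.
\]

\subsection{Lower bound}

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $n_1\ge2k_1$, $n_2\ge2k_2$, $m\ge1$, $0<\alpha\le1/4$ and $1\le R\le\infty$. If $\lambda<c\Lambda_R$, then every $R$-round procedure has risk greater than $\alpha$.
\end{theorem}

The proof compares the experiment with an artificial one in which the block moves. In round $r$ the artificial block sits at the true position rounded down to a multiple of $w_r$, where $w_r$ decreases with $r$. The true position cannot be recovered from these data. A truncated likelihood ratio argument shows that the sensing energy placed near the block can grow by at most one exponential per round. Given this limit on the energy, the procedure cannot tell that the block has moved.

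\subsection{Upper bound}\label{sec:ub}

It is convenient to use complex sensing matrices $Z$ with $\|Z\|_F\le1$. Each such measurement consists of two real ones, made with $\mathrm{Re}\,Z$ and $\mathrm{Im}\,Z$. We regard $A$ as zero outside the matrix and drop any entries of a sensing matrix that fall there.

A \emph{grid} is a tiling by \emph{cells} of size $4k_1\times4k_2$, shifted by $(\kappa_1,\kappa_2)\in\{0,2k_1\}\times\{0,2k_2\}$. We keep only the cells that meet the matrix. Along axis $i$ there are at most $n_i/(4k_i)+3/2\le 2n_i/k_i$ of them, so a grid has at most $4N$ cells. When $B^*$ lies inside one cell, its \emph{offset} in that cell is $b_i=(a_i-\kappa_i)\bmod 4k_i\in[0,3k_i]$.

The procedure is built from three steps. We describe the first and third for columns; they are also run for rows.

\medskip\noindent
\textsc{Phase}$(\nu)$. Let $\omega=\pi/(2k_2)$ and $Z_{uv}=e^{\ii\omega v}/\sqrt{n_1n_2}$. Let $\bar y$ be the average of $\nu$ measurements with $Z$. Return $\hat a_2=\arg(\bar y)/\omega-(k_2+1)/2$ modulo $4k_2$.

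\medskip\noindent
\textsc{Search}$(J,q,\nu)$, for a set $J$ of cells and $\nu\ge(\log q)/100$. Split $J$ into at most $q$ nonempty groups of size at most $\lceil|J|/q\rceil$. Give group $l$ the codeword $c_l\in\mathbb C^\nu$ of Lemma~\ref{lem:code}. For $i\in[\nu]$, measure with the matrix that equals $c_{l,i}/\sqrt{16k_1k_2|J|}$ on the cells of group $l$ and vanishes outside $J$. Return the group maximizing $\mathrm{Re}\sum_iy_i\overline{c_{l,i}}$.

\medskip\noindent
\textsc{Refine}$(J,\hat b_2,\eps,\nu)$, for $\eps\le1/4$. Let $p,\dots,p+w$ be the integers in $[0,3k_2]$ within $\eps k_2$ of $\hat b_2$. If there are none return $0$, and if $w=0$ return $p$. Otherwise let $U$ be the indicator of columns $p+1,\dots,p+w$ of every cell in $J$, and let $V$ be $U$ shifted right by $k_2$. Let $\bar y$ be the average of $\nu$ measurements with $(U+\ii V)/\sqrt{8k_1w|J|}$. Return the point of $[p,p+w]$ closest to
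\[
p+\frac{w\,\mathrm{Im}\,\bar y}{\mathrm{Re}\,\bar y+\mathrm{Im}\,\bar y}.
\]

\medskip\noindent
{\bf Algorithm 1 (localization in $R$ rounds).} Evaluate $g_r$ and $h_r$ at $t=\Lambda_R$. Let $r^*$ be the first $r\ge1$ with $g_r=N$, and set
\[
q_r=\lceil4g_r\rceil,\quad
\eps_r=\frac14\min\Big(1,\frac{4^{R-r}}{h_r}\Big),\quad
\nu_r=\Big\lceil\frac{2^{-r}m+\log q_r}{100}\Big\rceil,\quad
\nu_r'=\Big\lceil\frac{2^{r-R}m}{100}\Big\rceil.
\]
\begin{enumerate}
\item In round 1, run \textsc{Phase}$(\lceil m/100\rceil)$ on both axes. Also run \textsc{Search}$(J_0,q_1,\nu_1)$ for each of the four grids, with $J_0$ the set of all its cells.
\item Choose the grid for which $\hat b_i=(\hat a_i-\kappa_i)\bmod4k_i$ lies in $[k_i/2,5k_i/2)$ for $i=1,2$. Let $J_1$ be the group returned for this grid.
\item In round $r=2,\dots,R$, do the following two things in parallel.
\begin{enumerate}
\item If $r\le r^*$, let $J_r=\textsc{Search}(J_{r-1},q_r,\nu_r)$. Otherwise let $J_r=J_{r-1}$.
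\item If $\eps_r<1/4$, replace $\hat b_i$ by $\textsc{Refine}(J_{r-1},\hat b_i,\eps_{r-1},\nu_r')$ for $i=1,2$.
\end{enumerate}
\item Output the block in the single cell of $J_R$ whose offset is nearest to $(\hat b_1,\hat b_2)$.
\end{enumerate}

The search spends most of its budget in the first rounds and the refinement spends most of its budget in the last. This keeps the constants independent of $R$.

\begin{theorem}\label{thm:ub}
There is an absolute constant $C$ with the following property. Let $k_1\le n_1$, $k_2\le n_2$, $m\ge\max\{2,\log(n_1n_2)\}$, $0<\alpha\le1/4$ and $1\le R\le\infty$. There is a deterministic procedure with at most $\min(R,R_0)$ rounds, not depending on $\mu$ or $\sigma$, whose risk is at most $\alpha$ whenever $\lambda\ge C\Lambda_R$.
\end{theorem}

Apart from finitely many small cases, the procedure is Algorithm 1 with $\min(R,R_0)$ rounds. We have made no attempt to optimize the constants in Theorems~\ref{thm:lb} and~\ref{thm:ub}.

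\section{Active, passive and intermediate rates}\label{sec:cases}

In this section we assume $n_i\ge2k_i$ and $m\ge\log(n_1n_2)$, so that both theorems apply.

\begin{corollary}\label{cor:active}
For active sensing, and for every $R\ge R_0$, the minimax SNR at risk $\alpha$ is
\[
\frac\mu\sigma\asymp\sqrt{\frac{\log(1/\alpha)}m}\,
\max\Big(\frac{\sqrt{n_1n_2}}{k_1k_2},\ \frac1{\sqrt{\min(k_1,k_2)}}\Big).
\]
\end{corollary}

Neither term of $R_0$ can be dropped in general. Suppose that $\alpha$ is fixed and $\Lambda_R=O(\Lambda_\infty)$. If $K\le N$, the condition $g_R=N$ forces $R\ge\log^*N-O(1)$. If $K\ge N$, the bound $h_R(t)\le(tN/L)^{1-2^{-R}}$ forces $R\ge\log_2\log K-O(1)$.

\begin{corollary}\label{cor:few}
The minimax SNR over all passive designs is
\[
\frac\mu\sigma\asymp\sqrt{\frac{n_1n_2}m}\,
\max\Big(\frac{\sqrt{\log(1/\alpha)}}{\min(k_1,k_2)},\ \frac{\sqrt{\log N}}{k_1k_2}\Big).
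\]
For two rounds, $\Lambda_2\asymp L+\log K+\log\log N+L(K^2/N)^{2/3}$.
\end{corollary}

The passive rate does not contradict the lower bound of \citet{bkrs}, which is specific to the Gaussian design. That design spreads its energy over all frequencies, while \textsc{Phase} uses a wavelength matched to the block.

\begin{corollary}\label{cor:stairs}
Fix $R$ and $\alpha$. Let $N\to\infty$ and $\log K/\log N\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\gamma>1-2^{1-R}$, then eventually $\Lambda_R=L\,(K/N)\,(NK)^{1/(2^R-1)}$.
\item[(ii)] If $1-2^{1-s}<\gamma<1-2^{-s}$ for an integer $1\le s\le R-1$, then $\Lambda_R/\tau\to1$, where
\begin{equation}\label{eq:tau}
\tau=\log^{(R-s)}(N^\beta),\qquad \beta=2-2^s(1-\gamma)\in(0,1).
\end{equation}
\end{enumerate}
\end{corollary}

The search alone would cost $\log^{(R)}N$, so in case (ii) the edges take $s$ rounds away from it. For example, for a square block of side $n^{0.55}$ in an $n\times n$ matrix, the rates $\Lambda_1,\Lambda_2,\Lambda_3,\Lambda_4$ have orders $n^{1.1}$, $n^{2/15}$, $\log n$ and $\log\log n$, while $\Lambda_\infty$ is bounded.

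\section{Exact asymptotic risk}\label{sec:sharp}

Throughout this section $n_1/k_1\to\infty$, $n_2/k_2\to\infty$ and $m/\log(n_1n_2)\to\infty$. We consider two regimes.
\begin{enumerate}
\item[(A)] $R$ is fixed, the hypotheses of Corollary~\ref{cor:stairs}(ii) hold, and $\lambda/(2\tau)\to x\in(0,\infty)$.
\item[(B)] $R=\infty$, $K/N\to0$ and $\lambda\to\lambda_0\in(0,\infty)$.
\end{enumerate}
The condition $K/N\to0$ says that the first term of \eqref{eq:old} dominates.

\subsection{Lower bound}

\begin{theorem}\label{thm:sharplb}
In regime (A), $\liminf\Rcal_R\ge\max(1-x,0)$. In regime (B), $\liminf\Rcal_\infty\ge e^{-\lambda_0/2}$.
\end{theorem}

\subsection{Upper bound}

To match these constants we change the opening stage of the procedure. It now uses almost the whole budget, on randomly shifted tiles that are much larger than the block. The resulting procedures are randomized and use the value of $\lambda$.

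\begin{theorem}\label{thm:sharpub}
In regime (A), $\limsup\Rcal_R\le\max(1-x,0)$. In regime (B), $\limsup\Rcal_\infty\le e^{-\lambda_0/2}$.
\end{theorem}

Thus in regime (A) consistent localization has a sharp threshold at $\lambda=2\tau$. In regime (B) the active minimax risk is
\[
\Rcal_\infty=\exp\Big(-\frac{m\mu^2k_1^2k_2^2}{2\sigma^2n_1n_2}\Big)+o(1).
\]
Outside these two regimes we have determined the rate but not the leading constant.

\appendix

\section{Proofs of main results}

By rescaling and transposing we assume $\sigma=1$ and $K=k_2$. We often use the identity $m\mu^2k_1k_2=\lambda N$.

\subsection{Proof of Lemma~\ref{lem:rate}}

The number $h_r$ is the geometric mean of $h_{r-1}$ and $tg_{r-1}/L$. Since $h_0\le tg_0/L$ and $g_r$ is nondecreasing, induction gives $h_{r-1}\le h_r\le tg_{r-1}/L$. In particular $h_R\le tN/L$, which implies $\Lambda_R\ge\Lambda_\infty$.

Now take $t=2\Lambda_\infty$ and $j=\log^*N$. For $r\ge j$ we have $g_r=N$ and $tg_r/L\ge2K$. All factors in \eqref{eq:prod} are at least one, so $h_{R_0}\ge(2K)^{1-2^{j-R_0}}\ge K$. \qed

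\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

It suffices to treat finite $R$, because an active procedure has at most $m$ rounds and $\Lambda_m\ge\Lambda_\infty$. We first prove two lemmas, which also serve for Theorem~\ref{thm:sharplb}.

Fix a procedure. Let $I_r$ be the set of measurements in round $r$. Let $\Fcal_r$ be generated by the internal randomness and the responses of the first $r$ rounds, and let $\PP_0$ be the law of the data when $A=0$.

Fix an integer $0\le W\le K$ and disjoint rectangles $D_1,\dots,D_M$ of size $k_1\times(K+W)$ inside the matrix. For $0\le b\le W$, let $B_{j,b}$ consist of columns $b+1,\dots,b+K$ of $D_j$. Define the energy
\[
e_{r,j}=\mu^2k_1k_2\sum_{i\in I_r}\big\|X_i|_{D_j}\big\|_F^2 .
\]
It is $\Fcal_{r-1}$-measurable. The norm constraint and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:energy}
\sum_{r,j}e_{r,j}\le\lambda N,\qquad
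\sum_{i\in I_r}\langle\mu\one_{B_{j,b}},X_i\rangle^2\le e_{r,j}.
\end{equation}

\begin{lemma}\label{lem:energy}
Fix $b^{(1)},\dots,b^{(R)}\in\{0,\dots,W\}$. Let $\QQ_j$ be the law of the data when the signal in round $r$ is $\mu\one_{B_{j,b^{(r)}}}$, and let $Z_{r,j}$ be its density with respect to $\PP_0$ on $\Fcal_r$. Let $\QQ$ be the joint law of a uniform $j\in[M]$ and data drawn from $\QQ_j$. For all $r\in[R]$ and $z,T,u>0$,
\begin{align}
\QQ\big[Z_{r-1,j}\le z,\ e_{r,j}>T\big]&\le\frac{z\lambda N}{MT},\label{eq:A1}\\
\QQ\big[e_{r,j}\le T,\ Z_{r,j}>Z_{r-1,j}\,e^{(1+u)T/2}\big]&\le e^{-u^2T/8}.\label{eq:A2}
\end{align}
\end{lemma}

\begin{proof}
For each $j$ the first event lies in $\Fcal_{r-1}$, so its $\QQ_j$-probability is at most $z\PP_0[e_{r,j}>T]\le z\EE_0[e_{r,j}]/T$. Average over $j$ and use \eqref{eq:energy}.

Under $\QQ_j$ and given $\Fcal_{r-1}$, the variable $\log(Z_{r,j}/Z_{r-1,j})$ is $\Ncal(v/2,v)$, where $v\le e_{r,j}$ by \eqref{eq:energy}. On the second event it exceeds its mean by $uT/2$ while $v\le T$. The Gaussian tail bound gives \eqref{eq:A2}.
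\end{proof}

Write $\kl(p,\alpha)$ for the Kullback--Leibler divergence between Bernoulli laws with means $p$ and $\alpha$.

\begin{lemma}\label{lem:move}
Let $W+1\ge w_0\ge w_1\ge\dots\ge w_R$, where the $w_r$ are powers of two. Draw $(j,b)$ uniformly from $[M]\times\{0,\dots,w_0-1\}$ and put $b^{(r)}=w_r\lfloor b/w_r\rfloor$. Let $\QQ$ be the joint law of $(j,b)$ and the data when the signal in round $r$ is $\mu\one_{B_{j,b^{(r)}}}$. Put
\[
S_r=\sum_{l=1}^r\frac{w_l^2}{Kw_{l-1}}\,e_{l,j}.
\]
Suppose that $\QQ[S_R>\Delta]\le\eta$, and that the procedure has risk at most $\alpha<p:=1-\eta-1/w_R$. Then $\kl(p,\alpha)\le\Delta$.
\end{lemma}

\begin{proof}
Define a second joint law $\PP'$ with the same distribution of $(j,b)$. Under $\PP'$, the signal in round $r$ is $\mu\one_{B_{j,b}}$ if $S_r\le\Delta$, and $\mu\one_{B_{j,b^{(r)}}}$ otherwise. This is well defined because, given $j$, the variable $S_r$ is $\Fcal_{r-1}$-measurable.

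Let $F=\{S_R\le\Delta,\ \hat B\ne B_{j,b}\}$. On $\{S_R\le\Delta\}$ the density of $\PP'$ equals that of the true experiment with $B^*=B_{j,b}$, so $\PP'[F]\le\alpha$. Under $\QQ$ and given $(j,b^{(R)})$, the offset $b$ is uniform on $w_R$ values and independent of the data. Hence $\QQ[F]\ge p$. By Lemma~\ref{lem:kl}, it remains to show that $\KL(\QQ,\PP')\le\Delta$.

The chain rule gives
\begin{equation}\label{eq:chain}
\KL(\QQ,\PP')=\sum_{r=1}^R\EE_\QQ\Big[\one\{S_r\le\Delta\}\,\frac{\mu^2}2\sum_{i\in I_r}
\big\langle\one_{B_{j,b}}-\one_{B_{j,b^{(r)}}},X_i\big\rangle^2\Big].
\end{equation}
For a multiple $a<w_0$ of $w_r$, let $\Gamma_a$ consist of columns $a+1,\dots,a+w_r-1$ and $K+a+1,\dots,K+a+w_r-1$ of $D_j$. These sets are disjoint, since $w_0-1\le K$. Each has at most $2k_1w_r$ entries. The difference of indicators in \eqref{eq:chain} is supported on $\Gamma_{b^{(r)}}$, so the squared inner product is at most $2k_1w_r\|X_i|_{\Gamma_{b^{(r)}}}\|_F^2$.

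Under $\QQ$, the first $r-1$ rounds depend on $b$ only through $b^{(r-1)}$. Given $j$, $b^{(r-1)}$ and $\Fcal_{r-1}$, the variable $S_r$ and the matrices of round $r$ are therefore fixed, while $b^{(r)}$ is uniform on $w_{r-1}/w_r$ values. Averaging over these values and using disjointness bounds the $r$th term of \eqref{eq:chain} by
\[
\EE_\QQ\Big[\one\{S_r\le\Delta\}\,\mu^2k_1\frac{w_r^2}{w_{r-1}}\sum_{i\in I_r}\big\|X_i|_{D_j}\big\|_F^2\Big]
=\EE_\QQ\big[\one\{S_r\le\Delta\}(S_r-S_{r-1})\big].
\]
Since $S_r$ is nondecreasing and $S_0=0$, these terms sum to at most $\Delta$.
\end{proof}

Now suppose that the procedure has risk at most $\alpha$. Take $W=K$ and
\[
M=\lfloor n_1/k_1\rfloor\lfloor n_2/(2k_2)\rfloor\ge\max(2,N/8).
\]
Put $\theta=2000\lambda$ and $t=1000\theta$. We show that $t$ satisfies the three conditions in \eqref{eq:Lambda}. This gives $\Lambda_R\le2\cdot10^6\lambda$ and proves the theorem.

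\medskip
{\bf Step 1: $t\ge L$.} Draw $j$ uniformly, and draw the data either from $\PP_0$ or from $\PP_{B_{j,0}}$. The event $\{\hat B\ne B_{j,0}\}$ has probability at least $1-1/M$ under the first law and at most $\alpha$ under the second. By Lemma~\ref{lem:kl} and \eqref{eq:energy},
\begin{equation}\label{eq:null}
\kl(1-1/M,\alpha)\le\frac1M\sum_j\KL(\PP_0,\PP_{B_{j,0}})
\le\frac1{2M}\EE_0\sum_{r,j}e_{r,j}\le\frac{\lambda N}{2M}.
\end{equation}
The left side is at least $L/30$ and the right side is at most $4\lambda$. So $\theta\ge16L\ge16$, and $t\ge L$.

\medskip
{\bf Step 2: growth of the energy.} Define $z_0=1$, $T_r=2^r\theta z_{r-1}$ and $z_r=z_{r-1}e^{T_r}$. In the setting of Lemma~\ref{lem:energy}, let
\[
G=\{e_{r,j}\le T_r\text{ and }Z_{r,j}\le z_r\text{ for all }r\in[R]\}.
\]
We have $Z_{0,j}=1$. Consider the first of these inequalities to fail, and apply \eqref{eq:A1}, or \eqref{eq:A2} with $u=1$. For any choice of $b^{(1)},\dots,b^{(R)}$ this gives
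\begin{equation}\label{eq:G}
\QQ[G^c]\le\sum_{r\ge1}\Big(\frac{8\lambda}{2^r\theta}+e^{-2^r\theta/8}\Big)\le\frac1{10}.
\end{equation}

Let $E_0=1$ and $E_r=\exp^{(r)}(t)$ for $r\ge1$. We claim that $8^r\theta z_r\le E_r$ for $r\ge1$. For $r=1$ this reads $8\theta e^{2\theta}\le e^{1000\theta}$. If it holds for $r$, then $T_{r+1}\le2\cdot4^{-r}E_r\le E_r/2$, and so
\[
8^{r+1}\theta z_{r+1}\le8E_re^{E_r/2}\le e^{E_r}=E_{r+1}.
\]
This proves the claim, and also shows that $\sum_rT_r/E_{r-1}\le2\theta+1$. Since $1/g_{r-1}\le1/E_{r-1}+1/N$, it follows from \eqref{eq:energy} that
\begin{equation}\label{eq:weighted}
\sum_{r=1}^R\frac{e_{r,j}}{g_{r-1}(t)}\le2\theta+1+\lambda\le3\theta\qquad\text{on }G.
\end{equation}

\medskip
{\bf Step 3: $g_R(t)=N$.} Take all $b^{(r)}=0$, so that $\QQ_j=\PP_{B_{j,0}}$. Then
\[
\frac34\le\QQ[\hat B=B_{j,0}]\le\frac1{10}+\frac{z_R}M\sum_j\PP_0[\hat B=B_{j,0}]\le\frac1{10}+\frac{z_R}M.
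\]
Hence $z_R\ge M/2\ge N/16$, and $E_R\ge8\theta z_R\ge N$.

\medskip
{\bf Step 4: $h_R(t)\ge K$.} Suppose instead that $h_R<K$. Let $w_r$ be the maximum of $2$ and the largest power of two not exceeding $h_R/h_r$. By Lemma~\ref{lem:rate} the $w_r$ are nonincreasing. They satisfy $w_0\le K+1$, $w_R=2$ and $h_R/(2h_r)\le w_r\le2h_R/h_r$. Therefore
\[
\frac{w_r^2}{Kw_{r-1}}\le\frac{8h_R}K\cdot\frac{h_{r-1}}{h_r^2}\le\frac{8L}{t\,g_{r-1}}.
\]
Apply \eqref{eq:G} and \eqref{eq:weighted} conditionally on $b$. They show that, under the law $\QQ$ of Lemma~\ref{lem:move}, we have $S_R\le24\theta L/t=0.024L$ with probability at least $9/10$. That lemma gives $\kl(2/5,\alpha)\le0.024L$. This contradicts the bound $\kl(2/5,\alpha)\ge L/30$ of Lemma~\ref{lem:kl}. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}

We begin with the three steps of the procedure.

\begin{lemma}\label{lem:steps}
There is an absolute constant $c>0$ for which the following hold, and likewise for rows.
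\begin{enumerate}
\item[(a)] The output of \textsc{Phase}$(\nu)$ is within $\eps k_2$ of $a_2$ modulo $4k_2$, except with probability $\exp(-c\frac{\lambda\nu}m\eps^2)$.
\item[(b)] Suppose that $B^*$ lies in one cell of $J$. Then \textsc{Search}$(J,q,\nu)$ returns the group of that cell, except with probability $q\exp(-c\frac{\lambda\nu}m\frac N{|J|})$.
\item[(c)] Suppose in addition that $|\hat b_2-b_2|\le\eps k_2$ and $\eps\le1/4$. Then the output of \textsc{Refine}$(J,\hat b_2,\eps,\nu)$ is within $\eps'k_2$ of $b_2$, except with probability $\exp(-c\frac{\lambda\nu}m\frac N{|J|}\frac{\eps'^2}\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The average $\bar\xi$ of $\nu$ complex noise terms satisfies $\PP[|\bar\xi|>u]=e^{-\nu u^2/2}$.

(a) Summing a geometric series gives
\[
z:=\EE\bar y=\frac{\mu k_1}{\sqrt{n_1n_2}}\,\frac{\sin(\pi/4)}{\sin(\omega/2)}\,e^{\ii\omega(a_2+(k_2+1)/2)},
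\qquad |z|\ge0.9\sqrt{\lambda/m}.
\]
The angle between $z$ and $z+\bar\xi$ is at most $\pi|\bar\xi|/|z|$. So the error is at most $2k_2|\bar\xi|/|z|$, and the claim follows.

(b) If the block lies in group $l$, the response vector has mean $\rho c_l$, where $\rho^2=\lambda N/(16m|J|)$. All codewords have the same norm. Hence another group $l'$ scores at least as high as $l$ with probability at most $\exp(-\rho^2\|c_l-c_{l'}\|^2/8)$. Apply Lemma~\ref{lem:code} and a union bound.

(c) We have $x:=b_2-p\in[0,w]$ and $w\le2\eps k_2\le k_2$, and we may assume $w\ge1$. The block meets $w-x$ columns of $U$ and $x$ columns of $V$. Thus
\[
\bar y=\rho\,\big(w-x+\ii x+\zeta\big),\qquad
\rho^2=\frac{\mu^2k_1}{8w|J|}\ge\frac{\lambda N}{16m|J|\,\eps k_2^2},
\]
where $\zeta=\zeta_1+\ii\zeta_2=\bar\xi/\rho$. Before the projection onto $[p,p+w]$, the error of the estimate is
\[
\frac{w(x+\zeta_2)}{w+\zeta_1+\zeta_2}-x=\frac{(w-x)\zeta_2-x\zeta_1}{w+\zeta_1+\zeta_2}.
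\]
If $|\zeta|\le w/4$, this has absolute value at most $2|\zeta|$, and projecting does not increase it. If $|\zeta|>w/4$, the error after projection is at most $w<4|\zeta|$. So the error exceeds $\eps'k_2$ with probability at most $\exp(-\nu\rho^2\eps'^2k_2^2/32)$.
\end{proof}

By Lemma~\ref{lem:rate} we have $\Lambda_{R_0}\le2\Lambda_R$ for all $R$, so we may assume $R\le R_0$. Let $t=\Lambda_R$, and note that $t\ge L>1$.

\medskip
{\bf Number of measurements.} For $r<r^*$, the numbers $\log g_r=\exp^{(r-1)}(t)$ are below $\log N$ and at least double with each increase of $r$. Since $\log q_r\le2+\log g_r$, we get
\[
\sum_{r\le r^*}\log q_r\le2R+3\log N\le2R+3m.
\]
The number of real measurements used is therefore at most
\[
8\sum_{r\le r^*}\nu_r+4\lceil m/100\rceil+4\sum_{r=2}^R\nu_r'\le0.44m+13R.
\]
As $N,K\le e^m$, we have $R\le R_0=O(\log m)$. The count is thus at most $m$ once $m$ exceeds an absolute constant $m_0$.

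If $m\le m_0$, then $n_1n_2\le e^{m_0}$, which leaves finitely many configurations. In each of them the matrices $\one_B$ are pairwise linearly independent. So a generic complex $Z$ of unit norm makes the numbers $\langle\one_B,Z\rangle$ nonzero with distinct arguments. Measure once with $Z$ and output the block with the nearest argument. The risk is at most $e^{-c\lambda}$, which suffices. From now on we analyze Algorithm 1.

\medskip
{\bf Choice of the grid.} We have $\eps_1^2\ge1/(16h_1^2)=L/(16t)$. By Lemma~\ref{lem:steps}(a), both phase estimates have error at most $\eps_1k_i\le k_i/4$, except with probability
\begin{equation}\label{eq:f1}
2\exp(-cL\lambda/t).
\end{equation}
In that case the chosen grid has $b_i\in[k_i/4,11k_i/4]$. So $B^*$ lies in one of its cells, and $|\hat b_i-b_i|\le\eps_1k_i$.

\medskip
{\bf Approximate localization.} Since $q_1\cdots q_r\ge4^rg_r$ and $|J_0|\le4N$,
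\[
|J_r|\le\lceil4^{1-r}N/g_r\rceil\qquad(0\le r\le r^*).
\]
It follows that $|J_r|=1$ for $r\ge r^*$, and that $|J_r|\le2N/g_r$ for all $r\ge1$.

The search in round $r$ can lose the block only if $|J_{r-1}|\ge2$, and then the last display gives $N/|J_{r-1}|\ge4^rg_{r-1}/32$. Also $\log g_1\le t$ and $\log g_r\le g_{r-1}$ for $r\ge2$, so $\log q_r\le3tg_{r-1}$. We apply Lemma~\ref{lem:steps}(b), in round 1 to every grid that has $B^*$ inside a cell. Given success in earlier rounds, the search in round $r$ fails with probability at most
\begin{equation}\label{eq:f2}
4\exp\big(-(c2^r\lambda/t-3)\,t\,g_{r-1}\big).
\end{equation}

\medskip
{\bf Exact localization.} We maintain the bound $|\hat b_i-b_i|\le\eps_rk_i$ after round $r$. If $\eps_r=1/4$, it is inherited from round $r-1$. Otherwise $\eps_r=4^{R-r-1}/h_r$ and $\eps_{r-1}\le4^{R-r}/h_{r-1}$, so
\[
\frac{\eps_r^2}{\eps_{r-1}}\ge\frac{4^{R-r}h_{r-1}}{16h_r^2}=\frac{4^{R-r}L}{16\,t\,g_{r-1}}.
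\]
We also have $\nu_r'/m\ge2^{r-R}/100$ and $N/|J_{r-1}|\ge g_{r-1}/2$. By Lemma~\ref{lem:steps}(c), given success in earlier rounds, the refinement in round $r$ fails with probability at most
\begin{equation}\label{eq:f3}
2\exp(-c2^{R-r}L\lambda/t).
\end{equation}

\medskip
{\bf Conclusion.} Suppose that $\lambda/t\ge C$ for a large absolute constant $C$. Then \eqref{eq:f1}, together with the sums of \eqref{eq:f2} and \eqref{eq:f3} over $r$, is at most $e^{-L}=\alpha$. If no step fails, $J_R$ consists of the cell containing $B^*$, and $|\hat b_i-b_i|\le K/(4h_R)\le1/4$. Rounding then returns $B^*$. \qed

\subsection{Proofs of Corollaries~\ref{cor:active}--\ref{cor:stairs}}

For $R\ge R_0$ we have $\Lambda_\infty\le\Lambda_R\le2\Lambda_\infty$, by Lemma~\ref{lem:rate} and the monotonicity of $g_r$ and $h_r$. This gives Corollary~\ref{cor:active}.

For $R=1$, the definition gives $\Lambda_1=\max(\log N,LK^2)$. For $R=2$, the conditions on $t\ge L$ are
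\[
t\ge\log\log N,\qquad (t/L)^{3/2}N\ge K^2,\qquad (t/L)^{3/2}e^t\ge K^2.
\]
Since $e^t\le(t/L)^{3/2}e^t\le e^{5t/2}$, Corollary~\ref{cor:few} follows.

By \eqref{eq:prod}, $h_R(t)\le(t/L)^{1-2^{-R}}N^{1-2^{1-R}}$, with equality when $t\ge\log N$. The right side equals $K$ at the value of $t$ stated in Corollary~\ref{cor:stairs}(i). That value grows like a power of $N$, so it eventually exceeds $\max(L,\log N)$. This proves (i).

For (ii), put $d=R-s$ and $t_y=\log^{(d)}(N^y)$ for a fixed $y\in(0,1)$. At $t=t_y$ and for large $N$, we have $g_r=N^{o(1)}$ for $r<d$, $g_d=N^y$, and $g_r=N$ for $r>d$. Hence
\[
h_R(t_y)=N^{\,y2^{-s}+1-2^{1-s}+o(1)}=N^{\,\gamma+(y-\beta)2^{-s}+o(1)}.
\]
So $t_y\le\Lambda_R\le t_{y'}$ eventually, whenever $y<\beta<y'<1$. Let $y$ and $y'$ tend to $\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:sharplb}}

We use the notation of Section~\ref{app:lb}. All estimates below are uniform over procedures.

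\medskip
{\bf Regime (A).} We may assume $x<1$. Fix $x<x_1<x_2<x_3<1$ and put $d=R-s$. Take $W=\lfloor K/\log N\rfloor$. Since $n_i/k_i\to\infty$, we can fit $M=(1-o(1))N$ rectangles. Define
\[
T_1=2x_1\tau,\quad z_1=e^{x_2\tau},\qquad
T_r=\tau^2z_{r-1},\quad z_r=z_{r-1}e^{T_r}\quad(2\le r\le d+1).
\]
Apply Lemma~\ref{lem:energy} with $u=x_2/x_1-1$ in round 1 and $u=1$ afterwards. The bound \eqref{eq:A1} for round 1 is $x/x_1+o(1)$, and all the other bounds are $o(1)$. So for any $b^{(1)},\dots,b^{(R)}$, we have $e_{r,j}\le T_r$ for all $r\le d+1$ with probability at least $1-x/x_1-o(1)$.

For large $N$ we have $2T_2\le e^{x_3\tau}$. For $r\ge2$ we have $2T_{r+1}=2T_re^{T_r}\le e^{2T_r}$. Hence $T_{r+1}\le\exp^{(r)}(x_3\tau)$. This gives $T_r=O(\log N)$ for $r\le d$. It also gives $T_{d+1}\le N^{x_3\beta}$, because $e^{x_3a}\le x_3e^a$ for large $a$. Finally, $e_{r,j}\le\lambda N$ always. On the event above, therefore,
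\[
e_{r,j}\le N^{\phi_r+o(1)},\qquad
\phi_r=\begin{cases}0,&r\le d,\\ x_3\beta,&r=d+1,\\ 1,&r>d+1.\end{cases}
\]

Let $\chi_0=0$ and $\chi_r=(\chi_{r-1}+\phi_r)/2$. This sequence is nondecreasing, and
\[
\chi_R=x_3\beta2^{-s}+1-2^{1-s}<\gamma.
\]
Pick $\gamma'\in(\chi_R,\gamma)$, and let $w_r$ be the largest power of two not exceeding $N^{\gamma'-\chi_r}$. Then $w_0\le W$ eventually, and $w_R\to\infty$. On the same event,
\[
S_R\le\sum_{r=1}^RN^{\gamma'-\gamma-2\chi_r+\chi_{r-1}+\phi_r+o(1)}=N^{\gamma'-\gamma+o(1)}\to0.
\]
Lemma~\ref{lem:move} thus applies with $\Delta=o(1)$ and $\eta=x/x_1+o(1)$. Together with $\kl(p,\alpha)\ge2(p-\alpha)^2$, it gives $\liminf\Rcal_R\ge1-x/x_1$. Let $x_1\uparrow1$.

\medskip
{\bf Regime (B).} Take $W=0$ and $M=(1-o(1))N$. If some procedure has risk at most a fixed $\alpha\in(0,1)$ along a subsequence, then \eqref{eq:null} holds along it. The left side of \eqref{eq:null} tends to $\log(1/\alpha)$ and the right side tends to $\lambda_0/2$. Hence $\alpha\ge e^{-\lambda_0/2}$. \qed

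\subsection{Proof of Theorem~\ref{thm:sharpub}}

{\bf Regime (A).} Fix $\eta\in(0,1/4)$ with $(1+\eta)\beta<1$, and evaluate $g_r$ at $t=(1+\eta)\tau$. Put $q=\lceil e^t\rceil$, which is $o(N)$. Put $H=\lceil1/\eta\rceil$ and $f=(1-2\eta)\min(1,x)$.

Tile the plane by rectangles of size $Hk_1\times Hk_2$ with a uniformly random shift. Then $(1+o(1))N/H^2$ tiles meet the matrix. Select a fraction $f$ of these uniformly at random, rounding their number down. The block lies inside a single selected tile with probability at least $(1-2\eta)f-o(1)$, and we condition on this event.

Split the selected tiles into $q$ groups whose sizes differ by at most one. Let $\ell=\lfloor(1-\eta)m\rfloor$. Since $\log q=o(\ell)$, Hoeffding's inequality and a union bound give $q$ words in $\{\pm1\}^\ell$ whose pairwise inner products are uniformly $o(\ell)$. In round 1 make $\ell$ measurements. The $i$th has unit norm and is proportional, on each group, to the $i$th letter of the word of that group.

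The correlations of the responses with the words, divided by $\sqrt\ell$, are Gaussian with unit variance. The mean is $\rho$ for the correct group and $o(\rho)$ for the others, where $\rho^2=(1-\eta+o(1))\lambda/f$. Now
\[
\liminf\frac{\rho^2}{2\log q}\ge\frac{1-\eta}{(1-2\eta)(1+\eta)}>1.
\]
By a union bound, the correct group has the largest correlation with probability $1-o(1)$.

The rest of the procedure makes at most $3R$ calls to the steps of Section~\ref{sec:ub}, each with $\nu=\lfloor\eta m/(6R)\rfloor$. This respects the budget, and both $\lambda\nu/m$ and $\nu/\log N$ tend to infinity. In round 1 we also run \textsc{Phase} and choose a grid as in Algorithm 1. This achieves accuracy $\eps_1=1/4$ with probability $1-o(1)$. Let $J_1$ be the set of cells that meet the winning group, so that $|J_1|=O(N/g_1)$.

In each round $r\ge2$, run \textsc{Search} with $q_r=\lceil4g_r\rceil$, and run \textsc{Refine} from accuracy $\eps_{r-1}$ to $\eps_r=\sqrt{\eps_{r-1}/(4g_{r-1})}$. Then
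\[
|J_r|\le\lceil N/g_r\rceil,\qquad \log q_r\le3g_{r-1},\qquad \eps_r^2/\eps_{r-1}=1/(4g_{r-1}).
\]
By Lemma~\ref{lem:steps}, every call succeeds with probability $1-o(1)$.

With $d=R-s$, we eventually have $g_d\ge N^{(1+\eta)\beta}$ and $g_r=N$ for $r>d$. So $|J_R|=1$ and
\[
\frac1{4\eps_R}=\prod_{r=1}^{R-1}g_r^{\,2^{r-R}}\ge N^{\gamma+\eta\beta2^{-s}}\ge K.
\]
Rounding recovers $B^*$. The risk is at most $1-(1-2\eta)f+o(1)$, and we let $\eta\downarrow0$.

\medskip
{\bf Regime (B).} Fix $\eta\in(0,1/4)$ and put $a=(1-2\eta)\lambda_0/2$. We will choose a large constant $T$ and then a large integer $H$. Tile the plane by rectangles of size $\lceil n_1/H\rceil\times\lceil n_2/H\rceil$ with a uniformly random shift. At most $(H+1)^2$ tiles meet the matrix. The block lies inside a single tile with probability $1-o(1)$, and we condition on such a shift.

A measurement with the normalized indicator of a tile has mean $\delta$ if the tile contains the block and mean $0$ otherwise, where $\delta^2=(1+o(1))\lambda_0H^2/m\to0$. Measure each tile repeatedly and track $Y_l=\sum_{i\le l}(\delta y_i-\delta^2/2)$. Discard the tile as soon as $Y_l\le-a$. Keep it if this has not happened within $\lceil T/\delta^2\rceil$ measurements.

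For the tile containing the block, $e^{-Y_l}$ is a martingale with mean one. So this tile is discarded with probability at most $e^{-a}$. For an empty tile, let $\ell$ be the number of measurements used. The largest absolute increment of $Y$ over $\lceil T/\delta^2\rceil$ steps has expectation $o(1)$. Wald's identity therefore gives
\[
\delta^2\,\EE\ell/2=-\EE Y_\ell\le a+o(1).
\]
By Markov's inequality, an empty tile is eventually kept with probability at most $\lambda_0/T$.

The tests are independent. Up to $o(1)$, the fraction of the budget that they use has mean at most $(1-2\eta)(1+1/H)^2+T/(\lambda_0H^2)$ and variance at most $(H+1)^2T^2/(\lambda_0H^2)^2$. Take $H$ large. By the inequalities of Chebyshev and Markov, with probability at least $1-2\eta$ the tests use at most $(1-\eta)m$ measurements and keep at most $2\lambda_0H^2/(\eta T)$ tiles. If either limit would be exceeded, or if no tile is kept, we stop and output an arbitrary block.

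Place the kept tiles side by side. They form a matrix with at most $3\lambda_0n_1n_2/(\eta T)$ entries, which contains $B^*$ as a contiguous block unless its tile was discarded. Apply Theorem~\ref{thm:ub} to this matrix, with $R=\infty$, $m'=\lfloor\eta m\rfloor$ and target risk $\eta$. Its parameters $\lambda'$ and $N'$ eventually satisfy
\[
\lambda'\ge\frac{\eta^2T}4,\qquad \frac{\lambda'N'}K=\frac{m'}m\cdot\frac{\lambda N}K\to\infty.
\]
For large $T$ we thus have $\lambda'\ge C\log(1/\eta)\max(1,K/N')$, as that theorem requires. The total risk is at most $e^{-a}+3\eta+o(1)$, and we let $\eta\downarrow0$. \qed

\section{Collection of auxiliary results}

\begin{lemma}\label{lem:kl}
If $\QQ[F]\ge p>\alpha\ge\PP[F]$ for some event $F$, then $\KL(\QQ,\PP)\ge\kl(p,\alpha)\ge2(p-\alpha)^2$. If $p\ge2/5$ and $\alpha\le1/4$, then $\kl(p,\alpha)\ge\log(1/\alpha)/30$.
\end{lemma}

\begin{proof}
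The first statement combines the data processing inequality, the monotonicity of $\kl$ and Pinsker's inequality. For the second it suffices to take $p=2/5$. At $\alpha=1/4$ we have $\kl(2/5,1/4)>0.054>(\log4)/30$. For $\alpha\le1/4$, the derivative of $\kl(2/5,\alpha)$ with respect to $\log(1/\alpha)$ is $\frac25-\frac{3\alpha}{5(1-\alpha)}\ge\frac15$.
\end{proof}

\begin{lemma}[Gilbert--Varshamov]\label{lem:code}
There is an absolute constant $c>0$ such that, for all positive integers $q$ and $\nu\ge(\log q)/100$, there are $c_1,\dots,c_q\in\mathbb C^\nu$ with entries of modulus one and $\|c_l-c_{l'}\|^2\ge c\nu$ for $l\ne l'$.
\end{lemma}

\begin{proof}
Use the $D$th roots of unity as the alphabet, where $D=\lceil4e^{200}\rceil$. A Hamming ball of radius $\nu/2$ contains at most $2^\nu D^{\nu/2}$ words. A greedy choice therefore gives at least $(\sqrt D/2)^\nu\ge e^{100\nu}\ge q$ words that pairwise differ in more than $\nu/2$ places. Each such place contributes at least $4\sin^2(\pi/D)$ to the squared distance.
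\end{proof}

The large alphabet is needed only to allow $m$ as small as $\log(n_1n_2)$. If $m$ is larger than this by a suitable constant factor, binary codes suffice.

\end{document}
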